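# Testing identity of collections of quantum states with quantum flags: the sample complexity of every ensemble at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Salvia and Giovannetti determined the worst-case cost of testing whether $N$ unknown $d$-dimensional states are equal or $\epsilon$-far from equal, when each sample carries a classical label. They asked what changes if the labels are non-orthogonal quantum flags. We determine the sample complexity, up to universal constants, for every ensemble of pure or mixed flags, whenever $\epsilon$ is below an explicit threshold that depends on the ensemble but not on $d$. It is $\Gamma_d/\epsilon^2$, where $\Gamma_d$ is the value of a convex program, and a two-body observable attains it. The same program gives the high-precision cost of certifying any full-rank state, under any linear promise, through any known quantum channel. For equiangular pure flags with uniform weights we obtain a closed formula, valid up to constant $\epsilon$ when $d\ge\log N$. Reading the flags can be polynomially suboptimal: two flags at an angle of order $1/d$ require $\Theta(d^2/\epsilon^2)$ samples, against $\Omega(d^3/\epsilon^2)$ after any fixed measurement of each flag.

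## 1 Introduction

Suppose that a source emits one of $N$ unknown states together with a label telling which one was emitted. Deciding whether the states coincide amounts to deciding whether system and label are independent. For classical labels with known probabilities, the worst-case sample complexity is $\Theta(\sqrt N d/\epsilon^2)$ [FSG23]. That paper ends by asking about non-orthogonal labels and, more broadly, about the effect of structural constraints on the cost of testing.

A quantum label cannot be read without error, so the samples can no longer be sorted into groups. We show that the right strategy is to make flags of different samples interfere. Its cost is governed by two norms of a two-copy observable, and in the ranges stated below no other collective measurement improves on it by more than a constant factor.

### 1.1 Results

All Hilbert spaces are finite dimensional, and $c,C$ denote positive universal constants. Fix $N,d\ge2$, known probabilities $p_i>0$ and known states $\tau_1,\dots,\tau_N$, the *flags*. We receive copies of

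$$\rho=\sum_{i=1}^N p_i\,\tau_i\otimes\rho_i, \tag{1}$$

where the $\rho_i$ are unknown states on $\mathbb C^d$. With $D_{\rm Tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, the hypotheses are those of [FSG23]:

- **Case A:** $\rho_1=\dots=\rho_N$.
- **Case B:** $\sum_ip_iD_{\rm Tr}(\rho_i,\omega)>\epsilon$ for every state $\omega$.

The sample complexity $M^*$ is the least number of copies with which some collective measurement answers correctly with probability at least $2/3$ in both cases.

It is convenient to work with a more general *model* $(\sigma,V,\Lambda)$. Here $\sigma$ is a full-rank state, $V\neq\{0\}$ is a real space of traceless Hermitian operators, and $\Lambda$ is a channel. The *flag model* has $\sigma=\mathrm{diag}(p)$, $V$ equal to the traceless real diagonal matrices, and $\Lambda(X)=\sum_iX_{ii}\tau_i$. We put $\tau=\Lambda(\sigma)$ and restrict the output space to its support. Let $r$ be the rank of $\tau$, let $\lambda$ be its least eigenvalue, and let $p_*$ be the least eigenvalue of $\sigma$.

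A *kernel* is a finite sum $K=\sum_aA_a\otimes A_a$, with $A_a$ Hermitian and $\mathrm{Tr}[\tau A_a]=0$. We attach two numbers to it:

$$v(K)=\sqrt{\mathrm{Tr}[(\tau\otimes\tau)K^2]},\qquad \kappa(K)=\max_{l\text{ real},\ |l|=1}\mathrm{Tr}\Big[\tau\Big(\sum_al_aA_a\Big)^2\Big].$$

We call $K$ *admissible* if, for some full-rank state $\pi$ on the input space,

$$\sum_a\mathrm{Tr}[A_a\Lambda(X)]^2\ge\|X\|_\pi^2\qquad\text{for all }X\in V, \tag{2}$$

where $\|\cdot\|_\pi$ is the Bures norm recalled in Sec. 2.1. In the flag model one can replace the right-hand side by $\sum_iX_{ii}^2/q_i$, with $q$ a positive probability vector. Define

$$\Gamma_d=\inf\{\,d\,v(K)+\kappa(K):\ K\text{ admissible}\,\}. \tag{3}$$

This is a convex program in $(K,\pi)$. Its value is finite exactly when $\Lambda$ is injective on $V$, which for flags means that the operators $\tau_i$ are linearly independent.

**Theorem 1.1.** *For every ensemble of flags, every $d\ge2$ and every $0<\epsilon\le c\,p_*$,*

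$$c\,\frac{\Gamma_d}{\epsilon^2}\le M^*\le C\Big(\frac{\Gamma_d}{\epsilon^2}+\frac r\lambda\Big). \tag{4}$$

*In particular, $M^*=\Theta(\Gamma_d/\epsilon^2)$ for all $d\geq2$ as soon as $\epsilon\le\min\{cp_*,\sqrt{\lambda\Gamma_1/r}\}$.*

*If the weights are uniform and a group of unitaries permutes the flags transitively, then $M^*=\Theta(\Gamma_d/\epsilon^2)$ also holds for all $\epsilon\le c$ and $d\ge d_0$, where $d_0$ depends only on the flags.*

The same program, at $d=1$, describes certification in the presence of noise.

**Theorem 1.2.** *Let $(\sigma,V,\Lambda)$ be any model. Given copies of $\rho=\Lambda(\sigma')$, where $\sigma'$ is a state with $\sigma'-\sigma\in V$, consider testing $\sigma'=\sigma$ (Case A) against $D_{\rm Tr}(\sigma',\sigma)>\epsilon$ (Case B). For $0<\epsilon\le c\,p_*$, the sample complexity satisfies (4) with $d=1$.*

We next consider pure flags with a common overlap. Let $e_1,\dots,e_N$ be the unit vertices of a centred regular simplex in $\mathbb R^{N-1}$, and let $|0\rangle$ be orthogonal to them. The *equiangular flags* are

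$$|f_i\rangle=\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|e_i\rangle,\qquad 0<\eta\le1-1/N .$$

Their overlap is $1-\eta N/(N-1)$, so the largest value of $\eta$ gives classical labels.

**Theorem 1.3.** *For equiangular flags with $p_i=1/N$, and $0<\epsilon\le c/\sqrt{1+(\log N)/d}$,*

$$M^*=\Theta\left(\frac1{\epsilon^2}\min\Big\{\frac{\sqrt N\,d}{\eta},\ \frac{Nd}{\sqrt\eta}+\frac N\eta\Big\}\right).$$

*If each flag is first replaced by the outcome of one fixed finite POVM, then $\Omega(\sqrt Nd/(\eta\epsilon^2))$ copies are necessary in the same range, whatever the POVM.*

For $N=2$ and $\eta=1/d^2$, this gives $d^2/\epsilon^2$ against $d^3/\epsilon^2$. Yet measuring the flag in the basis $(|0\rangle\pm|e_1\rangle)/\sqrt2$ preserves all of its quantum Fisher information about the label. That information therefore does not determine the cost of testing.

The answer is different if distance is measured on the state (1) itself. In that case no ensemble is harder than the worst classical one. Write $\bar\rho=\sum_ip_i\rho_i$.

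**Theorem 1.4.** *For arbitrary flags and all $0<\epsilon\le1$, $O(\sqrt Nd/\epsilon^2)$ copies distinguish $\rho=\tau\otimes\bar\rho$ from $D_{\rm Tr}(\rho,\tau\otimes\bar\rho)>\epsilon$.*

Two difficulties stand in the way of Theorem 1.1. For non-commuting flags $\kappa(K)$ can be much larger than $v(K)$, and the usual variance estimate only yields $d(v+\kappa)$ in place of $dv+\kappa$. In Sec. 3 we replace Chebyshev's inequality by an imaginary-time argument. For the lower bound, the relevant norm on two copies is the Bures norm, which is not multiplicative under tensor products. In Sec. 4 we let the unknown state perform a Brownian motion, so that only second derivatives of the acceptance probability have to be bounded.

### 1.2 Motivation of the setting

Eq. (1) arises when a preparation device leaves only a weak record of its setting, for instance in a faint optical probe. The task is to check that the output does not depend on the setting. Theorem 1.3 quantifies the benefit of storing such records coherently.

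Theorem 1.2 applies when a state must be certified after transmission or storage under calibrated noise, or from a subsystem, or with a prescribed detector. The space $V$ encodes prior knowledge, such as a symmetry or a list of possible contaminants.

### 1.3 Related work

#### 1.3.1 Classical distribution testing

Collections of distributions were studied in [LRR13, DK16], and instance-optimal identity testing in [VV17]. Quadratic tests and Gaussian priors are standard in minimax signal detection [IS03]. Norms of channel information matrices give lower bounds for testing under information constraints in [ACT20]. The idea of combining a stopped Brownian motion with bounds on second derivatives comes from Wu's treatment [Wu22] of the Raz–Tal oracle separation.

#### 1.3.2 Quantum state testing

Worst-case certification costs $\Theta(d/\epsilon^2)$ copies [OW15, BOW19]. Nearly instance-optimal bounds, without noise or a linear promise, are proved in [OW25]. Certification with restricted measurements or communication is studied in [LA24, Che26]. For independence testing without structure, see [Yu19] for trace distance and [Sve26] for tight bounds in Hellinger distance. The closest result to ours is [FSG23], which treats orthogonal flags. We know of no earlier matching bounds for general flags, or for a general prescribed channel.

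Our estimator is a quantum U-statistic [GB10], as are those of [BOW19, FSG23]. Optimal tests for quantum Gaussian models, and their asymptotic use, are studied in [KH13, KLY26]. The gain in Theorem 1.3 resembles the advantage of photon counting over homodyne detection for weak random signals [Ng+16]. For shadow tomography with few-copy measurements, [CGZ26] gives a characterization of the same general form as ours, a variational constant divided by $\epsilon^2$ below a precision threshold.

## 2 Preliminaries

### 2.1 Distance measures

For a full-rank state $\omega$ and a Hermitian $X$, let $L=L_\omega(X)$ solve $X=(L\omega+\omega L)/2$. The Bures norm is given by

$$\|X\|_\omega^2=\mathrm{Tr}[\omega L^2]=\max_{H=H^\dagger}\big(2\,\mathrm{Tr}[XH]-\mathrm{Tr}[\omega H^2]\big)=\sum_{x,y}\frac{2|X_{xy}|^2}{\omega_x+\omega_y}, \tag{5}$$

where the last expression uses an eigenbasis of $\omega$. We use the following standard consequences.

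- (a) $|\mathrm{Tr}[XH]|\le\|X\|_\omega\sqrt{\mathrm{Tr}[\omega H^2]}$ for Hermitian $H$. In particular $\|X\|_1\le\|X\|_\omega$.
- (b) $\|X\|^2_\omega$ is convex in $\omega$, and $\omega'\ge t\omega$ implies $\|X\|_{\omega'}^2\le\|X\|_\omega^2/t$.
- (c) The norm does not increase when a channel is applied to both $X$ and $\omega$.
- (d) $L_{\omega\otimes I/d}(X\otimes Z)=d\,L_\omega(X)\otimes Z$, so $\|X\otimes Z\|_{\omega\otimes I/d}=\sqrt d\,\|X\|_\omega\|Z\|_2$.

Applying (c) to dephasing shows that $\pi$ can be taken diagonal in the flag model.

We treat Theorems 1.1 and 1.2 together, setting $d=1$ for certification. Put

$$\delta=\sum_ip_i\|\rho_i-\bar\rho\|_1\quad\text{(collections)},\qquad \delta=\|\sigma'-\sigma\|_1\quad\text{(certification)}.$$

Case B implies $\delta>2\epsilon$. Conversely, $\delta>4\epsilon$ implies Case B, because $\sum_ip_i\|\rho_i-\bar\rho\|_1\le2\sum_ip_i\|\rho_i-\omega\|_1$ for every $\omega$.

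### 2.2 Kernels

Give the Hermitian operators with $\mathrm{Tr}[\tau A]=0$ the inner product $\mathrm{Re}\,\mathrm{Tr}[\tau AB]$. A *signed kernel* is a symmetric tensor over this real space. It can be written as $K=\sum_ak_aE_a\otimes E_a$ with the $E_a$ orthonormal, and it is a kernel when all $k_a\ge0$. We define $v(K)$ as before and set $\kappa(K)=\max_a|k_a|$, which agrees with the earlier definition on kernels. Both are norms. Let $K_+$ be obtained by replacing each $k_a$ with $\max(k_a,0)$.

**Lemma 2.1.** *Every signed kernel satisfies $v(K_+)\le v(K)$. Every kernel satisfies $v(K)^2\le\sum_ak_a^2$.*

*Proof.* Write $\mathrm{Tr}[\tau E_aE_b]=\delta_{ab}+iD_{ab}$, with $D$ real and antisymmetric. This matrix and its complex conjugate are positive semidefinite. Hence $\|D\|_\infty\le1$ and $\sum_bD_{ab}^2\le1$. Now

$$v(K)^2=\sum_ak_a^2-\sum_{a,b}k_ak_bD_{ab}^2=\sum_ak_a^2\Big(1-\sum_bD_{ab}^2\Big)+\frac12\sum_{a,b}(k_a-k_b)^2D_{ab}^2 .$$

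No term of the last expression increases when we pass to $K_+$. The middle expression gives the second claim. ∎

For a kernel $K=\sum_aA_a\otimes A_a$, put $\beta(K)=\|\sum_aA_a^2\|_\infty$. Then, for Hermitian $Y$,

$$\mathrm{Tr}[K(Y\otimes Y)]\le\kappa\|Y\|_\tau^2,\qquad \beta\le\kappa r/\lambda,\qquad \kappa\le v/\lambda. \tag{6}$$

The first inequality follows from (a). For the other two, consider the Gram matrix $(\mathrm{Tr}[A_aA_b])$, whose operator norm lies between $\kappa$ and $\kappa/\lambda$. Expanding in a Hilbert–Schmidt orthonormal Hermitian basis $F_j$ gives $\sum_aA_a^2\le(\kappa/\lambda)\sum_jF_j^2=(\kappa r/\lambda)I$. The Frobenius norm of the Gram matrix is $\sqrt{\mathrm{Tr}K^2}\le v/\lambda$.

By (2) and (6), $\kappa$ is bounded away from zero on the admissible kernels of a given model. Thus $\Gamma_d>0$, and $\Gamma_d\to\infty$ as $d\to\infty$.

## 3 Upper bound on the sample complexity

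### 3.1 Building the estimator

Fix a kernel $K$. On two samples define $\mathbf K=d\,K\otimes\mathrm{SWAP}$, where the swap acts on the two $d$-dimensional systems. On $M\ge2$ samples we measure

$$\mathcal D=\binom M2^{-1}\sum_{m<n}\mathbf K^{(mn)} .$$

For any one-sample state $\rho'$, let $\tau'$ be its flag marginal and put $\Delta_a(\rho')=\mathrm{Tr}_{\rm flag}[(A_a\otimes I)\rho']$. (For certification the flag is the whole sample.) The mean of $\mathcal D$ on $\rho'^{\otimes M}$ is

$$s(\rho')=d\sum_a\mathrm{Tr}[\Delta_a(\rho')^2]\ge0 .$$

Let $\varphi$ purify $\rho'$, and write $s(\varphi)=s(\rho')$. Decompose

$$\mathbf K(\varphi\otimes\varphi)=s\,\varphi\otimes\varphi+z\otimes\varphi+\varphi\otimes z+\chi,$$

with $z\perp\varphi$ and $\chi\in(\varphi^\perp)^{\otimes2}$. Explicitly, $z(\varphi)=(Z-s)\varphi$, where $Z=d\sum_aA_a\otimes\Delta_a(\rho')$. Summing over pairs gives the orthogonal decomposition

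$$\mathcal D\varphi^{\otimes M}=s\,\varphi^{\otimes M}+\frac2M\sum_mz^{(m)}+W(\varphi),\qquad \|W(\varphi)\|\le\frac{2d}M\sqrt{\mathrm{Tr}[(\tau'\otimes\tau')K^2]}. \tag{7}$$

Here $z^{(m)}$ has $z$ in position $m$ and $\varphi$ elsewhere. The bound holds because the vectors $\chi^{(mn)}$ are mutually orthogonal and $\mathbf K^2=d^2K^2\otimes I$.

**Proposition 3.1.** *For states of the form (1), $O(1+d(v+\kappa)/\epsilon^2)$ copies distinguish $s(\rho)=0$ from $s(\rho)\ge\epsilon^2$.*

*Proof.* The flag marginal is $\tau$, and $\rho\le\tau\otimes I$. Therefore $\|z\|^2\le\mathrm{Tr}[(\tau\otimes I)Z^2]\le d\kappa s$. By (7),

$$\mathrm{Var}[\mathcal D]\le\frac{4d\kappa s}M+\frac{4d^2v^2}{M^2}.$$

Apply Chebyshev's inequality with threshold $\epsilon^2/2$. ∎

*Proof of Theorem 1.4.* Let $X_a$ be a basis of $\Lambda(V)$ that is orthonormal for $\|\cdot\|_\tau$, and take $A_a=L_\tau(X_a)$. Then $\kappa\le1$, and $v\le\sqrt{N-1}$ by Lemma 2.1. Since $\tau_i-\tau\in\Lambda(V)$,

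$$\rho-\tau\otimes\bar\rho=\sum_ip_i(\tau_i-\tau)\otimes\rho_i=\sum_aX_a\otimes\Delta_a(\rho).$$

Hence $s(\rho)=\|\rho-\tau\otimes\bar\rho\|^2_{\tau\otimes I/d}\ge\|\rho-\tau\otimes\bar\rho\|_1^2$, and Proposition 3.1 applies. ∎

### 3.2 Analysis beyond the variance

We now remove the factor $d$ in front of $\kappa$. The next lemma says that if $\mathcal D$ is usually small, then its mean is small on some nearby state. It requires no bound on $z$.

**Lemma 3.1.** *Let $\psi$ purify $\rho$, and let $\mathcal B$ be the set of unit vectors $\varphi$ with $\|\varphi-\psi\|^2\le2/M$. Suppose that $\|W(\varphi)\|\le w$ on $\mathcal B$, and let $u>0$. If $|\mathcal D|\le u$ with probability at least $9/10$ on $\rho^{\otimes M}$, then some $\varphi\in\mathcal B$ has $s(\varphi)\le14(u+w)$.*

*Proof.* Solve $\dot\varphi_t=-(2/M)z(\varphi_t)$ with $\varphi_0=\psi$. The vector field is smooth and tangent to the unit sphere, so the solution exists for all times. Put

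$$\Phi_t=\exp\Big(-\int_0^ts(\varphi_{t'})\,dt'\Big)\varphi_t^{\otimes M}.$$

Then $\|\Phi_t\|\le1$, and (7) gives $\dot\Phi_t=-\mathcal D\Phi_t+\|\Phi_t\|W(\varphi_t)$. Let $\Pi$ be the spectral projector of $\mathcal D$ on $[-u,u]$, and let $t_1=1/(20(u+w))$.

Suppose that $t\le t_1$ and that $|\langle\psi|\varphi_{t'}\rangle|^M\ge1/2$ for all $t'\le t$. Since $2(1-2^{-1/M})\le2/M$, each $\varphi_{t'}$ lies in $\mathcal B$ up to a phase, which affects neither $s$ nor $\|W\|$. Consequently $\|\Pi\dot\Phi_{t'}\|\le u+w$, and $\|\Pi(\Phi_t-\Phi_0)\|\le1/20$. It follows that

$$|\langle\Phi_0|\Phi_t\rangle|\ge\|\Pi\Phi_0\|^2-\frac1{20}-\|(I-\Pi)\Phi_0\|\ge\frac9{10}-\frac1{20}-\frac1{\sqrt{10}}>\frac12 .$$

In particular $|\langle\psi|\varphi_t\rangle|^M>1/2$. By continuity, the supposition holds on all of $[0,t_1]$. The last display then gives $\|\Phi_{t_1}\|>1/2$, that is, $\int_0^{t_1}s(\varphi_t)\,dt<\ln2$. At some time, therefore, $s(\varphi_t)\le20\ln2\,(u+w)\le14(u+w)$. ∎

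To use the lemma we need a witness of Case B that survives small perturbations. In the flag model, let $\kappa_i$ be defined like $\kappa$ with $\tau_i$ in place of $\tau$.

**Lemma 3.2.** *Let $K$ be admissible. For each input $\rho$ of either problem there is a Hermitian $Y$ such that*

$$\mathrm{Tr}[Y\rho]=\delta,\qquad \|Y\|_\infty\le\sqrt\beta,\qquad \mathrm{Tr}[\rho Y^2]\le2\kappa(1+\delta/p_*),$$

*and $\mathrm{Tr}[Y\rho']\le\sqrt{s(\rho')}$ for every state $\rho'$. For collections, also $\mathrm{Tr}[\rho Y^2]\le2\sum_ip_i\kappa_i$.*

*Proof.* We first find Hermitian $L_a$ such that $\sum_aL_a^2\le I$ and $\sum_a\mathrm{Tr}[L_a\Delta_a(\rho)]=\delta$. For certification the $\Delta_a(\rho)$ are numbers, and $\sum_a\Delta_a(\rho)^2\ge\delta^2$ by (2) and (a), so suitable numbers $L_a$ exist.

For collections, (2) provides a real contraction $R$ with

$$X_{ii}/\sqrt{q_i}=\sum_aR_{ia}\mathrm{Tr}[A_a\Lambda(X)]\qquad(X\in V).$$

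By linearity, the identity extends to the operator-valued vector $(p_i(\rho_i-\bar\rho))_i$, whose entries sum to zero. This gives $p_i(\rho_i-\bar\rho)=\sqrt{q_i}\sum_aR_{ia}\Delta_a(\rho)$. Put $S_i=\mathrm{sign}(\rho_i-\bar\rho)$ and $L_a=\sum_iR_{ia}\sqrt{q_i}S_i$. The trace identity follows, and $RR^{T}\le I$ gives $\sum_aL_a^2\le\sum_iq_iS_i^2\le I$.

Take $Y=\sum_aA_a\otimes L_a$. Writing it as a row times a column gives $\|Y\|_\infty\le\sqrt\beta$. Cauchy–Schwarz and $\sum_a\mathrm{Tr}L_a^2\le d$ give $\mathrm{Tr}[Y\rho']\le\sqrt{s(\rho')}$.

For $B\ge0$, the matrices $(\mathrm{Tr}[\tau A_aA_b])$ and $(\mathrm{Tr}[BL_aL_b])$ are positive semidefinite. The first is at most twice its real part, and so has norm at most $2\kappa$. The second has trace at most $\mathrm{Tr}B$. Hence

$$\mathrm{Tr}[(\tau\otimes B)Y^2]\le2\kappa\,\mathrm{Tr}B .$$

For collections, $\rho\le\tau\otimes B$ with $B=\bar\rho+\sum_i|\rho_i-\bar\rho|$, and $\mathrm{Tr}B\le1+\delta/p_*$. For certification, $\sigma'\le(1+\delta/p_*)\sigma$, so $\rho\le(1+\delta/p_*)\tau$. This proves the first bound on $\mathrm{Tr}[\rho Y^2]$. The second follows by applying the same estimate to each $\tau_i\otimes\rho_i$. ∎

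**Proposition 3.2.** *Let $K$ be admissible and let $\kappa'=\kappa(1+\epsilon/p_*)$. For collections one may instead take $\kappa'=\sum_ip_i\kappa_i$. Then*

$$M^*\le C\Big(\frac{dv+\kappa'}{\epsilon^2}+\frac{\sqrt\beta}\epsilon+\frac1\lambda\Big).$$

*This holds for all $\epsilon$ for collections, and for $\epsilon\le p_*$ for certification.*

*Proof.* Choose $M$ larger than each of $1680\,dv/\epsilon^2$, $256\,\kappa'/\epsilon^2$, $8\sqrt\beta/\epsilon$ and $4/\lambda$. Accept when $|\mathcal D|\le u:=20dv/M$.

In Case A all $\Delta_a(\rho)$ vanish. By (7), $\mathbb E[\mathcal D^2]\le4d^2v^2/M^2$, so we accept with probability at least $99/100$.

In Case B put $h=\delta/\epsilon\ge1$, and take any $\varphi=\psi+y\in\mathcal B$. The flag marginal of $\rho$ equals $\tau$ for collections and is at most $(1+h)\tau$ for certification. From $|\varphi\rangle\langle\varphi|\le2|\psi\rangle\langle\psi|+2|y\rangle\langle y|$ we obtain

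$$\tau'\le2(1+h)\tau+\frac4MI\le5h\tau .$$

We may therefore take $w=10h\,dv/M$ in Lemma 3.1. On the other hand, Lemma 3.2 gives $\|Y\psi\|^2\le2h\kappa'$ and

$$\sqrt{s(\varphi)}\ge\langle\varphi|Y|\varphi\rangle\ge\delta-4\sqrt{\frac{h\kappa'}M}-\frac{2\sqrt\beta}M\ge\frac\delta2 .$$

Thus $s(\varphi)\ge h^2\epsilon^2/4>420h\,dv/M\ge14(u+w)$ throughout $\mathcal B$. By Lemma 3.1, we accept with probability less than $9/10$. A constant number of repetitions separates $9/10$ from $99/100$. ∎

For $\epsilon\le p_*$ we have $\kappa(1+\epsilon/p_*)\le2\kappa$. By (6), $\sqrt\beta/\epsilon\le\kappa/\epsilon^2+r/\lambda$. Optimizing over $K$ proves the upper bound in (4) for both problems.

## 4 Lower bound on the sample complexity

We construct the hard instances from the dual of (3). Call a finite family $H_j\in V$ a *$\gamma$-certificate* if $\inf_\pi\sum_j\|H_j\|_\pi^2=1$ and $T=\sum_j\Lambda(H_j)\otimes\Lambda(H_j)$ satisfies

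$$\mathrm{Tr}[KT]\le\frac{d\,v(K)+\kappa(K)}\gamma\qquad\text{for every kernel }K. \tag{8}$$

In the flag model put $a_i^2=\sum_j(H_j)_{ii}^2$, with $a_i\geq0$. The normalization then reads $\sum_ia_i=1$.

**Lemma 4.1.** *A $\gamma$-certificate exists for every $0<\gamma<\Gamma_d$.*

*Proof.* Consider the quadratic forms $Q$ on $V$ that satisfy

$$Q(X)\le\mathrm{Tr}[K(\Lambda(X)\otimes\Lambda(X))]-\|X\|_\pi^2\qquad(X\in V)$$

for some $\pi$ and some kernel with $dv+\kappa\le\gamma$. They form a convex set, by (b), and this set does not contain zero. Some nonzero linear functional is therefore nonpositive on it. The set is closed under subtracting positive forms, so the functional has the form $Q\mapsto\sum_jQ(H_j)$.

It follows that $\mathrm{Tr}[KT]\le\inf_\pi\sum_j\|H_j\|_\pi^2$ whenever $dv+\kappa\le\gamma$. The infimum is positive by (a). Rescale it to one and use homogeneity in $K$. ∎

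We will twice use the following observation. Suppose that a Hermitian $T'$ is swap-symmetric and has vanishing partial traces. Then $L=L_{\omega\otimes\omega}(T')$ is swap-symmetric and

$$\mathrm{Tr}_2[(I\otimes\omega)L]=0. \tag{9}$$

Indeed, taking a partial trace of the equation for $L$ shows that the left-hand side anticommutes with $\omega>0$.

**Lemma 4.2.** *For a $\gamma$-certificate, $T=T_1+T_2$, where:*

- *$T_1=\sum_ac_aY_a\otimes Y_a$, with $Y_a$ traceless and Hermitian, $\|Y_a\|_\tau=1$ and $\sum_a|c_a|\le1/\gamma$;*
- *$T_2$ is swap-symmetric, has vanishing partial traces, and satisfies $\|T_2\|_{\tau\otimes\tau}\le d/\gamma$.*

*Proof.* Since $\mathrm{Tr}[KT]\le\mathrm{Tr}[K_+T]$, Lemma 2.1 extends (8) to signed kernels. By Hahn–Banach, the functional $K\mapsto\mathrm{Tr}[KT]$ is a sum of two functionals, bounded by $\kappa/\gamma$ and $dv/\gamma$ respectively. Represent them by symmetric tensors $T_1,T_2$ over the traceless Hermitian operators.

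Diagonalize $T_1$ in a $\|\cdot\|_\tau$-orthonormal basis $Y_a$. Testing it on $\sum_a\mathrm{sign}(c_a)L_\tau(Y_a)^{\otimes2}$ gives $\sum_a|c_a|\le1/\gamma$. By (9), $L=L_{\tau\otimes\tau}(T_2)$ is a signed kernel. Testing $T_2$ on it gives $\|T_2\|_{\tau\otimes\tau}^2\le d\,v(L)/\gamma=d\|T_2\|_{\tau\otimes\tau}/\gamma$. ∎

The second derivative of $\omega\mapsto\omega^{\otimes M}$ is the linear map

$$\mathcal S_\omega(T')=\sum_{m\ne n}T'^{(mn)}\otimes\omega^{\otimes(M-2)} .$$

The two parts of $T$ match two different bounds on this map.

**Lemma 4.3.** *Let $\omega$ be a full-rank state, $T'$ be as in (9), and $Y$ be traceless and Hermitian. Then*

$$\|\mathcal S_\omega(T')\|_1\le\sqrt2M\|T'\|_{\omega\otimes\omega},\qquad \|\mathcal S_\omega(Y\otimes Y)\|_1\le2M\|Y\|_\omega^2 .$$

*Proof.* Put $\Omega=\omega^{\otimes M}$, $L=L_{\omega\otimes\omega}(T')$ and $Q=\sum_{m\ne n}L^{(mn)}$. Then $\mathcal S_\omega(T')=(Q\Omega+\Omega Q)/2$. By (9), terms belonging to different unordered pairs are uncorrelated in $\Omega$. Hence

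$$\|Q\Omega\|_1^2\le\mathrm{Tr}[\Omega Q^2]=2M(M-1)\|T'\|_{\omega\otimes\omega}^2 .$$

For the second bound, take $L=L_\omega(Y)$, $J=\sum_mL^{(m)}$ and $Q=\sum_{m\ne n}L^{(m)}L^{(n)}$. Expanding gives

$$\mathcal S_\omega(Y\otimes Y)=\tfrac14(Q\Omega+\Omega Q)+\tfrac12J\Omega J-\tfrac12\sum_mL^{(m)}\Omega L^{(m)} .$$

Since $\mathrm{Tr}[\omega L]=0$, we have $\|Q\Omega\|_1\le\sqrt2M\|Y\|_\omega^2$ as before. The operators $J\Omega J$ and $\sum_mL^{(m)}\Omega L^{(m)}$ are positive, and each has trace $M\|Y\|^2_\omega$. ∎

**Proposition 4.1.** *If a $\gamma$-certificate exists, then $M^*\ge c\gamma/\epsilon^2$ for $\epsilon\le cp_*$. For collections with $p_i=a_i=1/N$, the same bound holds for $\epsilon\le c/\sqrt{1+(\log N)/d}$.*

*Proof.* **The random instance.** Let the $B$'s below be independent standard Brownian motions. For certification put $X_t=\sum_jB_j(t)H_j$. For collections, choose a basis $P_\mu$ of the traceless Hermitian $d\times d$ matrices with $\mathrm{Tr}[P_\mu P_{\mu'}]=d\,\delta_{\mu\mu'}$, and put

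$$X_t=\frac1{d\sqrt{d^2-1}}\sum_{j,\mu}B_{j\mu}(t)\,H_j\otimes P_\mu=\sum_i|i\rangle\langle i|\otimes x_i(t).$$

In both cases let

$$\hat\sigma=\sigma\otimes I/d,\qquad \omega_t=(\Lambda\otimes\mathrm{id})(\hat\sigma+X_t),\qquad \nu(X)=\|\hat\sigma^{-1/2}X\hat\sigma^{-1/2}\|_\infty .$$

While $\nu(X_t)\le1/2$, the operator $\omega_t$ is a valid input, with $\omega_t\ge\omega_0/2$ and $\delta=\|X_t\|_1$. For collections the corresponding states are $\rho_i=I/d+x_i(t)/p_i$. The initial state $\omega_0$ is in Case A.

Lemma A.1 in the appendix gives $\mathbb E\|X_1\|_1\ge c_0$ for a universal $c_0>0$. It also bounds $\bar\nu:=\mathbb E\,\nu(X_1)$ by $C/p_*$ in general, and by $C\sqrt{1+(\log N)/d}$ when $p_i=a_i=1/N$. It thus suffices to treat $\epsilon\le c/\bar\nu$.

**Reaching Case B.** Let $t_0=30(20\epsilon/c_0)^2$. Let $\theta$ be the first time at which $\|X_t\|_1=5\epsilon$, or $\nu(X_t)=1/2$, or $t=t_0$.

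Split $[0,t_0]$ into 30 equal intervals. By Lemma A.1, the increment over each of them has trace norm at least $10\epsilon$ with probability at least $1/12$. The probability that $\|X_t\|_1$ stays below $5\epsilon$ is therefore at most $(11/12)^{30}<1/12$. By Doob's inequality, $\nu(X_t)$ reaches $1/2$ by time $t_0$ with probability at most $2\bar\nu\sqrt{t_0}\le1/12$. So $\omega_\theta$ is in Case B with probability at least $5/6$.

Let $F(\omega)=\mathrm{Tr}[E\,\omega^{\otimes M}]$, with $0\le E\le I$, be the acceptance probability of a correct test. Then

$$F(\omega_0)-\mathbb EF(\omega_\theta)\ge\tfrac23-\big(\tfrac13+\tfrac16\big)=\tfrac16. \tag{10}$$

**The drift.** The covariance of $\omega_t$ per unit time is $T\otimes T_B$. For certification $T_B=1$. For collections,

$$T_B=\frac1{d^2-1}\sum_\mu\frac{P_\mu}d\otimes\frac{P_\mu}d,\qquad \Big\|\frac{P_\mu}d\Big\|_{I/d}=1,\qquad \|T_B\|_{I/d^2}=\frac1{\sqrt{d^2-1}} .$$

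For $t\le\theta$, Lemmas 4.2 and 4.3, together with (b) and (d), give

$$\|\mathcal S_{\omega_t}(T_1\otimes T_B)\|_1\le\frac{4M}\gamma,\qquad \|\mathcal S_{\omega_t}(T_2\otimes T_B)\|_1\le2\sqrt2M\,\frac d\gamma\,\|T_B\|_{I/d^2}\le\frac{4M}\gamma .$$

The function $F$ is a polynomial and the stopped process is bounded. Itô's formula yields

$$|\mathbb EF(\omega_\theta)-F(\omega_0)|=\frac12\Big|\mathbb E\int_0^\theta\mathrm{Tr}\big[E\,\mathcal S_{\omega_t}(T\otimes T_B)\big]dt\Big|\le\frac{4Mt_0}\gamma .$$

Comparison with (10) gives $M\ge\gamma/(24t_0)\ge c\gamma/\epsilon^2$. ∎

*Proof of Theorems 1.1 and 1.2.* Lemma 4.1 and Proposition 4.1, with $\gamma\uparrow\Gamma_d$, give the lower bound in (4). The upper bound was proved in Sec. 3.

It remains to treat transitive ensembles. The symmetry unitaries fix $\tau$, so they preserve $v$ and $\kappa$. Averaging $\sum_jH_j\otimes H_j$ over the induced permutations therefore preserves (8). It makes all the $a_i$ equal and at least $1/N$, and rescaling by a factor at most one gives $a_i=1/N$. For $d\ge\log N$, Proposition 4.1 now covers all $\epsilon\le c$.

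For $d\ge N/\lambda$, (6) gives $\kappa(1+N\epsilon)\le\kappa+dv$. Proposition 3.2 then gives the upper bound in (4) for all $\epsilon\le1$. Finally, $r/\lambda\le\Gamma_d$ for large $d$. ∎

## 5 The optimal measurement for equiangular flags

We prove Theorem 1.3, writing $g$ for the minimum in its statement. Let $P$ project on the span of the $e_i$. Then $\tau=(1-\eta)|0\rangle\langle0|+\lambda P$, with $\lambda=\eta/(N-1)$.

Identify $V$ with the zero-sum vectors $x\in\mathbb R^N$ and put $e_x=\sum_ix_ie_i$. On $V$ we have $\Lambda=\Lambda_0+\Lambda_1$, where

$$\Lambda_0(x)=\eta\sum_ix_i|e_i\rangle\langle e_i|,\qquad \Lambda_1(x)=\sqrt{\eta(1-\eta)}\,\big(|0\rangle\langle e_x|+|e_x\rangle\langle0|\big).$$

From $\langle e_i|e_j\rangle=-1/(N-1)$ for $i\neq j$, we get

$$\|\Lambda_0(x)\|_2^2=\eta^2\big(1-(N-1)^{-2}\big)|x|^2,\qquad |e_x|^2=\frac N{N-1}|x|^2 .$$

**Upper bound.** We use two kernels. Both are admissible with $\pi=I/N$, for which $\|x\|_\pi^2=N|x|^2$.

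For $N\ge3$, take a Hilbert–Schmidt orthonormal basis of $\Lambda_0(V)$ and multiply it by $\sqrt{4N/(3\eta^2)}$ to obtain the $A_a$. Then $\kappa\le2/\eta$ and $v\le2\sqrt N/\eta$. Lemma 3.2 gives $s(\rho)\ge\delta^2$, so Proposition 3.1 gives $M^*=O(\sqrt Nd/(\eta\epsilon^2))$.

For $\eta\le1/2$, let $|k\rangle$, $1\le k\le N-1$, be a real orthonormal basis of the range of $P$. Take as the $A_a$ the operators

$$\sqrt{N/(2\eta)}\,\big(|0\rangle\langle k|+|k\rangle\langle0|\big),\qquad i\sqrt{N/(2\eta)}\,\big(|0\rangle\langle k|-|k\rangle\langle0|\big).$$

The first family already ensures (2). The second has zero mean on every flag, but it cancels the terms of $K$ that create two excitations. What remains is an exchange interaction:

$$K=\frac N\eta\sum_k\big(|0k\rangle\langle k0|+|k0\rangle\langle0k|\big),\qquad v^2=\frac{N^2}{\eta^2}\,2\eta(1-\eta)\le\frac{2N^2}\eta .$$

Every real unit combination of the $A_a$ has squared operator norm $N/(2\eta)$. Hence $\kappa_i\le N/(2\eta)$ and $\beta\le N^2/\eta$. Since $1/\lambda\le N/\eta$, Proposition 3.2 gives $M^*=O((Nd/\sqrt\eta+N/\eta)/\epsilon^2)$.

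When $N=2$, we have $\eta\le1/2$ and the second bound is $O(g/\epsilon^2)$. When $\eta>1/2$, we have $N\ge3$ and the first bound is $O(g/\epsilon^2)$. In all other cases both bounds are available.

**Lower bound.** Let $H_1,\dots,H_{N-1}$ be orthogonal in $V$, with $|H_j|^2=1/(N(N-1))$. Then $a_i=1/N$. Put $T^{(b)}=\sum_j\Lambda_b(H_j)^{\otimes2}$ for $b=0,1$.

The $\Lambda_0(H_j)$ are orthogonal, are supported where $\tau$ is scalar, and satisfy $\|\Lambda_0(H_j)\|_\tau^2\le\eta/N$. Hence $\|T^{(0)}\|_{\tau\otimes\tau}\le\eta/\sqrt N$. Next, $\|\Lambda_1(H_j)\|_\tau^2\le4\eta/(N-1)^2$ and

$$T^{(1)}=\frac{\eta(1-\eta)}{(N-1)^2}\sum_k\big(|0\rangle\langle k|+|k\rangle\langle0|\big)^{\otimes2}.$$

This matrix has $4(N-1)$ nonzero entries, and each has weight at most $1/((1-\eta)\lambda)$ in (5). Thus $\|T^{(1)}\|_{\tau\otimes\tau}\le4\sqrt\eta/N$. For every kernel, (a) and (6) now give

$$\mathrm{Tr}[KT]\le2\,\mathrm{Tr}[KT^{(0)}]+2\,\mathrm{Tr}[KT^{(1)}]\le\frac{2v\eta}{\sqrt N}+16\min\Big\{\frac{v\sqrt\eta}N,\frac{\kappa\eta}N\Big\}\le\frac{18(dv+\kappa)}g .$$

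So the $H_j$ form a $(g/18)$-certificate, and Proposition 4.1 applies.

**Measured flags.** A fixed POVM produces a flag model $\Lambda'$ with commuting flags and average flag $\tilde\tau$. Every real unit combination $H$ of the $H_j$ satisfies

$$\|\Lambda(H)\|_\tau^2\le\frac\eta N+\frac{4\eta}{(N-1)^2}\le\frac{9\eta}N .$$

By (c), the Bures Gram matrix of the $\Lambda'(H_j)$ has operator norm at most $9\eta/N$. Because all these operators commute, $\|\sum_j\Lambda'(H_j)^{\otimes2}\|_{\tilde\tau\otimes\tilde\tau}$ is the Frobenius norm of that matrix, which is at most $9\eta/\sqrt N$. By (a), the $H_j$ form a certificate with $\gamma=\sqrt Nd/(9\eta)$, and Proposition 4.1 completes the proof. ∎

## 6 Conclusions and remarks

At high precision, a single convex program describes identity testing with arbitrary quantum flags and certification through arbitrary channels. In both problems, an average of two-copy observables is optimal among all collective measurements, up to a universal factor. Our bounds concern copies only, and we make no claim about gate complexity.

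For general flags, some restriction on $\epsilon$ is necessary for (3) to give the answer. Suppose that two labels of total weight below $\epsilon/2$ share a flag, and that the distinct flags are orthogonal. Then $\Gamma_d=\infty$, although merging the two labels solves the problem. We have not determined the complexity of every ensemble at such large $\epsilon$. We also leave open whether the term $r/\lambda$ in (4) can be removed.

## Appendix A: Gaussian estimates

**Lemma A.1.** *For the process in Proposition 4.1:*

1. *$\mathbb E\|X_1\|_1\ge c_0$ for a universal $c_0>0$, and $\|X_1\|_1\ge c_0/2$ with probability at least $1/12$.*
2. *$\mathbb E\,\nu(X_1)\le C/p_*$. For collections with $p_i=a_i=1/N$, also $\mathbb E\,\nu(X_1)\le C\sqrt{1+(\log N)/d}$.*

*Proof.* For any norm and any centred Gaussian vector $X$, the Gaussian Poincaré inequality bounds $\mathrm{Var}\|X\|$ by the largest variance of a linear functional of norm one. That variance is at most $\frac\pi2(\mathbb E\|X\|)^2$. Hence $\mathbb E\|X\|^2\le3(\mathbb E\|X\|)^2$, and the probability bound follows from the bound on the mean by Paley–Zygmund.

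**Collections.** Each $x_i(1)$ is distributed as $a_iG/d$, where $G=(d^2-1)^{-1/2}\sum_\mu\zeta_\mu P_\mu$ and the $\zeta_\mu$ are independent standard Gaussians. Thus $G$ is a traceless GUE matrix with $\mathbb E\,\mathrm{Tr}G^2=d$, and the standard norm estimate gives $\mathbb E\|G\|_\infty\le C$.

From $\mathrm{Tr}G^2\le\|G\|_1\|G\|_\infty$, Cauchy–Schwarz and the preceding moment comparison, we obtain $\mathbb E\|G\|_1\ge cd$. Since $\sum_ia_i=1$, this proves the first claim.

Next, $\nu(X_1)=\max_id\|x_i(1)\|_\infty/p_i$. Bounding the maximum by the sum gives $C/p_*$. If $a_i=p_i$, this is a maximum of $N$ variables, each distributed as $\|G\|_\infty$. That norm is a $\sqrt{2/d}$-Lipschitz function of $\zeta$. Gaussian concentration and a union bound give an expected maximum of at most $C+C\sqrt{(\log N)/d}$.

**Certification.** By (a) and the normalization of the certificate, $\mathbb E\|X_1\|_1\le1$. Since $\nu(X)\le\|X\|_1/p_*$, the second claim follows.

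For the first claim we use the noncommutative Khintchine inequality in trace norm [LP91], in its Gaussian form. It provides matrices $Y_j,Z_j$ with $H_j=Y_j+Z_j$ such that

$$\ell:=\mathrm{Tr}\,Q_1+\mathrm{Tr}\,Q_2\le C\,\mathbb E\|X_1\|_1,\qquad Q_1=\Big(\sum_jY_j^\dagger Y_j\Big)^{1/2},\quad Q_2=\Big(\sum_jZ_jZ_j^\dagger\Big)^{1/2}.$$

Choose a full-rank state $\pi\ge(Q_1+Q_2)/(2\ell)$. The last expression in (5) defines a Hilbert norm on all matrices, and

$$\sum_j\|Y_j\|_\pi^2\le2\,\mathrm{Tr}[Q_1\pi^{-1}Q_1]\le4\ell\,\mathrm{Tr}\,Q_1\le4\ell^2 .$$

The same bound holds for the $Z_j$. Therefore $1\le(\sum_j\|H_j\|_\pi^2)^{1/2}\le4\ell\le4C\,\mathbb E\|X_1\|_1$. ∎
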